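\documentclass{lmcs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\two}{\mathbf{2}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\id}{\operatorname{id}}

\begin{document}
\title{Modal Logics of Bounded Arity and the Composition of Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}

\begin{abstract}
We study which representations of uncertainty can be both composed in sequence and described by a coalgebraic modal logic. Consider an affine monad on sets that has probabilistic choice and whose elements are separated by modalities of arity at most $k\ge1$. With no topological or order-theoretic assumption, we prove that each of its finitary operations is polynomial on rational distributions of full support, of degree at most $2^{k-1}(2^k+1)-1$, and that this degree is attained. As a consequence, a monad with both probabilistic and nondeterministic choice has no separating set of modalities of bounded arity, unless it identifies all distributions with the same support. For unary modalities the degree is at most two. We use this to classify the affine monads on finite sets that extend probability, compose continuously, and describe each event by finitely many bounded numbers that are affine under mixtures. All of them embed in finite powers of a single mean--variance monad.
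\end{abstract}
\maketitle

\section{Introduction}

A coalgebra for a functor $T$ is a map $c:X\to TX$, read as a system that moves from a state $x$ to a successor described by $c(x)$. When the successor is uncertain, choosing $T$ amounts to choosing a representation of uncertainty: sets of possible successors give Kripke frames, and probability distributions give Markov chains. Coalgebraic modal logic describes such systems with modal operators, each of which takes some properties of states and says how $c(x)$ stands with respect to them.

For probabilities, operators of the form ``$\varphi$ has probability at least $p$'' were used by Larsen and Skou \cite{LS91}. With them, Moss and Viglizzo \cite{MV04} built final coalgebras for polynomial functors on measurable spaces, and Goldblatt \cite{Gol10} supplied deduction systems. Gallardo and Viglizzo \cite{GV24} carried this program over to upper probabilities, plausibility measures and possibility measures. Their construction rests on a feature that these representations share. A belief is determined by the values it gives to single events, so unary operators are enough to tell two beliefs apart. This property of a set of operators is called \emph{separation}, and it underlies the general expressivity theorems of Pattinson \cite{Pat04} and Schr\"oder \cite{Sch08}.

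A dynamic system usually runs for more than one step. To describe consecutive steps as a single one we need an associative way of composing uncertain transitions, that is, a monad. For probabilities this is the law of total probability. In this paper we ask which other representations of uncertainty extend that law and still have a separating set of modal operators that are unary, or at least of bounded arity.

Earlier work treats questions of this kind for a given functor or a given way of composing. An argument of Plotkin, published by Varacca and Winskel \cite{VW06}, rules out a distributive law of distributions over the powerset, and Zwart and Marsden \cite{ZM22} extended it to many pairs of monads. Dahlqvist and Neves \cite{DN18} showed that sets of distributions carry no monad structure at all, and Klin and Salamanca \cite{KS18} did the same for sets of sets. For non-additive set functions, Choquet integrals can be iterated consistently only under additivity conditions \cite{Yoo91,Dom13}. Convex sets of distributions do form a monad (see \cite{BSV22}), and graded monads offer another solution \cite{LS24}. However, the expressive logics for systems with probability and nondeterminism in \cite{PS07,DSW12} need formulas that are interpreted on distributions. These results leave open whether some other functor has both a composition and a simple logic. Here we fix neither the functor nor the composition.

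Our main result, Theorem \ref{thm:main}, says that a bound on the arity of the logic forces a bound on the algebraic degree of composition. Take a monad that is affine (there is only one belief about a one-point set) and has probabilistic choice. Suppose that its elements are determined by their images in sets with at most $m$ points; separation by $k$-ary operators is the case $m=2^k$. Then, on rational distributions of full support, every operation of the monad takes values in a convex subset of a vector space and is a polynomial of degree less than $m(m+1)/2$. The vector space is part of the conclusion: we do not assume that beliefs are numerical, ordered or topologized. The bound is optimal for every $m\ge2$ (Theorem \ref{thm:sharp}).

We draw two consequences. The first is negative. If a monad on sets has probabilistic choice, nondeterministic choice, and a separating set of modalities of bounded arity, then it identifies any two distributions with the same support (Corollary \ref{cor:nogo}). So no change of functor avoids the difficulties met in the works above.

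The second is positive. For unary operators the degree is at most two, and degree two does occur. It occurs in a monad $V$ whose elements are a probability distribution together with a quadratic form dominated by its variance, and whose composition is the law of total variance. Like upper and lower probabilities, $V$ gives two numbers to each event. Theorem \ref{thm:class} shows that this example is universal among extensions of probability in which events get finitely many bounded numbers, these numbers are affine under mixtures, and composition is continuous. Every such monad embeds in a finite power of $V$. With one number per event we get only probability, a conclusion in the spirit of Cox \cite{Cox46}. With two we get pairs of probabilities or the mean--variance model.

Some of the ideas we use have a history. Testing an identity under several identifications of variables is the method of Plotkin's counterexample. The products over the edges of a complete graph in Section \ref{sec:poly} are modeled on the graph polynomials of Kleitman and Lov\'asz \cite{Lov94}. Measuring ambiguity by a share of the variance is familiar from decision theory \cite{MMR13} and machine learning \cite{KG17}; what we add is that composition forces it. Functors determined by their two-valued images also appear, without a composition, in Fritz's study of physical measurements \cite{Fri26}, where they are called binarizable.

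The paper is organized as follows. In the second section we introduce monads on finite sets, separation and probabilistic choice. In the third section we prove the degree bound. In the fourth we show that it is optimal and apply it to nondeterminism. In the last section we define the mean--variance monad and prove the classification.

\section{Preliminaries}

In this section we set up the three notions that appear in our hypotheses: composition, separation by modal operators, and probabilistic choice. The letters $I,S,X,Y$ always denote finite nonempty sets. We write $[n]=\{1,\ldots,n\}$ and $\two=\{0,1\}$.

\begin{defi}\label{def:theory}
A \emph{theory} $F$ consists of a set $FX$ for each $X$, elements $\delta_x\in FX$ for $x\in X$, and a \emph{substitution} that yields $u(a)\in FX$ from $u\in FI$ and $a=(a_i)_{i\in I}\in(FX)^I$. These must satisfy
\[
\delta_i(a)=a_i,\qquad u\big((\delta_i)_{i\in I}\big)=u,\qquad u(a)(b)=u\big((a_i(b))_{i\in I}\big),
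\]
and $FX$ must be a singleton whenever $X$ is. A \emph{morphism} of theories is a family of maps that preserves the elements $\delta_x$ and substitution.
\end{defi}

We think of $u(a)$ as a two-stage process, in which $u$ selects an index $i$ and then $a_i$ selects an outcome. Each $u\in FI$ thus gives \emph{operations} $(FX)^I\to FX$, and the last condition implies $u(a,\ldots,a)=a$. A theory is a functor, with $f_*u=u((\delta_{f(x)})_{x\in X})$ for $f:X\to Y$ and $u\in FX$. Maps $f_*$ and substitutions act on tuples componentwise.

\begin{obs}\label{obs:monad}
Theories are affine monads on finite sets, written in Kleisli form. Any monad $T$ on sets gives one: let $FX$ consist of the elements of $TX$ that $X\to1$ sends to the unit in $T1$. The same works for a monad on measurable spaces, or on the uncertainty spaces of \cite{GV24}, by evaluating it on finite discrete spaces.
\end{obs}

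\begin{exa}
The probability distributions $\Delta X$ form a theory with $p(a)=\sum_ip(i)a_i$. We denote by $D$ the subtheory of distributions with rational values, and by $D^\circ X$ the set of those $p\in DX$ with $p(x)>0$ for all $x$. The nonempty subsets form a theory $\mathcal P_+$ with $u(a)=\bigcup_{i\in u}a_i$. Possibility measures form a theory with $u(a)(U)=\max_iu(\{i\})a_i(U)$.
\end{exa}

\begin{defi}
Let $m\ge2$. An \emph{$m$-coloring} of $X$ is a surjection $f:X\to S$ with $|S|\le m$. A functor $F$ is \emph{$m$-determined} if, for every $X$, two elements $a,b\in FX$ are equal whenever $f_*a=f_*b$ for all $m$-colorings $f$ of $X$.
\end{defi}

\begin{obs}\label{obs:logic}
A $k$-ary \emph{modality}, or predicate lifting, assigns to subsets $U_1,\ldots,U_k$ of $X$ a subset $\lambda(U_1,\ldots,U_k)$ of $FX$, in a way that commutes with inverse images. A set of modalities is \emph{separating} if these subsets separate the points of each $FX$. If $f:X\to\two^k$ is the tuple of indicator functions of the $U_i$, then whether $a\in\lambda(U_1,\ldots,U_k)$ depends only on $f_*a$. Conversely, every subset of $F(\two^k)$ defines a modality in this way. Hence $F$ has a separating set of modalities of arity at most $k$ if and only if it is $2^k$-determined; see \cite{Sch08}.

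In particular, the functors $\Delta^*$, $\Delta$, $\Delta_{Pl}$ and $\Delta_{Ps}$ of upper probabilities, probabilities, plausibility measures and possibility measures from \cite{GV24} are $2$-determined. This is necessary for a logic like the one in that work to distinguish behaviors. Already for the constant functor with value $FM$, where $M$ is a finite set, the behaviors are the elements of $FM$, and formulas can only apply modalities to subsets of $M$.
\end{obs}

\begin{defi}
A \emph{probabilistic choice} in a theory $F$ is a morphism $D\to F$. We do not assume that it is injective, and we write $p$ also for the image of $p\in DX$. It is \emph{degenerate} if for every $X$ all the elements of $D^\circ X$ have the same image.
\end{defi}

Substitution into the elements of $D$ defines rational \emph{mixtures} in $FX$. We need to add elements as well as mix them, so we pass to the standard cone (see \cite{KP17})
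\[
CX=\{0\}\cup(\Q_{>0}\times FX).
\]
Here $(s,a)+(t,b)=(s+t,c)$, where $c$ is the mixture of $a$ and $b$ with weights $s/(s+t)$ and $t/(s+t)$, and nonnegative rationals act on the first coordinate. This is a commutative monoid on which the scalars act distributively. We identify $a\in FX$ with $(1,a)$. Each substitution map $a\mapsto a(\sigma)$, and in particular each $f_*$, extends to a map of cones that preserves sums and scalar multiples. If $F$ is $m$-determined, then equality in $CX$ can also be tested by $m$-colorings.

Addition in $CX$ need not be cancellative. We write $c\preceq a$ if $a=\varepsilon c+a'$ for some rational $\varepsilon>0$ and $a'\in CX$. This relation is transitive, and for fixed $a$ the elements $c\preceq a$ are closed under sums and scalar multiples. It allows a limited form of cancellation, which is well known for commutative semigroups.

\begin{lem}\label{lem:cone}
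Suppose that $a+c=b+c$ in $CX$.
\begin{enumerate}[\normalfont(1)]
\item If $c\preceq c'$, then $a+c'=b+c'$.
\item If $c\preceq a$ and $c\preceq b$, then $a=b$.
\end{enumerate}
\end{lem}

\begin{proof}
By induction $ka+c=kb+c$ for all $k\ge1$, so $a+c/k=b+c/k$. If $c\preceq c'$, then $c/k$ is a summand of $c'$ for large $k$, which gives (1). Under the hypothesis of (2), part (1) gives $a+a=b+a=b+b$, and we divide by two.
\end{proof}

\section{Bounded arity and polynomial composition}\label{sec:poly}

Throughout this section $F$ is an $m$-determined theory with a probabilistic choice, colorings are $m$-colorings, and
\[
N=\frac{m(m+1)}2 .
\]
Our goal is to show that the operations of $F$ are polynomials of degree less than $N$ on distributions of full support. We first study them modulo cancellation. We then prove that nothing is lost by cancelling.

\begin{defi}
Let $F^\circ X$ be the set of all $u(v)$ with $n\ge1$, $u\in F[n]$ and $v\in(D^\circ X)^n$. It is closed under all operations, so its nonnegative multiples form a subcone $C^\circ X$ of $CX$. Let $W_X$ be the $\Q$-vector space of formal differences of elements of $C^\circ X$, and let $[a]$ be the class of $a$ in it. Thus $[a]=[b]$ if and only if $a+c=b+c$ for some $c\in C^\circ X$.
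\end{defi}

\subsection{Balanced cubes}

For a given $n$ we put $\Omega_X=(D^\circ X)^n$ and $T_X=\{z\in\Q^X\mid\sum_xz(x)=0\}$. Then $\Omega_X$ is open in a rational affine space with space of directions $T_X^n=\Q^n\otimes T_X$. We write $\be_1,\ldots,\be_n$ for the standard basis of $\Q^n$.

\begin{defi}
Let $E$ be the set of the $N$ edges of the complete graph on $\{0,\ldots,m\}$. The \emph{cube} with base $v$ and directions $(d_e)_{e\in E}$ is the family of points $v_\varepsilon=v+\sum_e\varepsilon_ed_e$, for $\varepsilon\in\two^E$. If these points lie in $(DX)^n$, we say that $u\in F[n]$ is \emph{balanced} on the cube when
\[
\sum_{|\varepsilon|\text{ even}}u(v_\varepsilon)=\sum_{|\varepsilon|\text{ odd}}u(v_\varepsilon)\quad\text{in }CX,
\]
where $|\varepsilon|=\sum_e\varepsilon_e$. A family of directions is \emph{graphic} if there are $z_0,\ldots,z_m\in T_X$ and $\alpha_e\in\Q^n$ such that $d_e=\alpha_e\otimes(z_j-z_i)$ for every edge $e=\{i<j\}$.
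\end{defi}

\begin{lem}\label{lem:graphic}
Let $(d_e)$ be graphic and let $\theta>0$ be rational. There is $t_0>0$ with the following property. If $0<t\le t_0$ is rational and $v\in\Omega_X$ has all its entries $v_k(x)\ge\theta$, then the cube with base $v$ and directions $td_e$ lies in $\Omega_X$, and every $u\in F[n]$ is balanced on it.
\end{lem}

\begin{proof}
The cube clearly lies in $\Omega_X$ if $t_0$ is small. Let $o\in DX$ be the uniform distribution. By translating the $z_i$, and then scaling them down and the $\alpha_e$ up, we may assume that $\sum_iz_i=0$ and $o+z_i\in DX$ for all $i$. Let $Y$ be the disjoint union of $X$ and $\{0,\ldots,m\}$, and define
\[
\tilde v_k(x)=v_k(x)-\theta,\qquad \tilde v_k(i)=\frac{\theta|X|}{m+1},\qquad \tilde d_e=\alpha_e\otimes(\delta_j-\delta_i).
\]
If $t$ is below a bound that does not depend on $v$, the cube with base $\tilde v$ and directions $t\tilde d_e$ lies in $(DY)^n$.

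A coloring $f$ of $Y$ gives the same color to the two ends of some edge $e$, so $f_*\tilde d_e=0$. Changing $\varepsilon_e$ then matches each even vertex with an odd vertex that has the same image under $f_*$. Hence the even and odd sums agree under every coloring, and $u$ is balanced on this cube. Now substitute $\delta_x$ for $x$ and $o+z_i$ for $i$. This sends $\tilde v$ to $v$ and $\tilde d_e$ to $d_e$.
\end{proof}

Taking $z_i=iz$ and $\alpha_e=\alpha/(j-i)$, we see that the constant family $d_e=\alpha\otimes z$ is graphic. So for all small $t$, uniformly over the points $v$ with entries at least $\theta$,
\begin{equation}\label{eq:line}
\sum_{s\text{ even}}\binom Ns\,u(v+st\,\alpha\otimes z)=\sum_{s\text{ odd}}\binom Ns\,u(v+st\,\alpha\otimes z).
\end{equation}

\begin{lem}\label{lem:poly}
For each $u\in F[n]$, the map $g:\Omega_X\to W_X$ given by $g(v)=[u(v)]$ is a polynomial.
\end{lem}

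\begin{proof}
Fix $x_0\in X$ and use affine coordinates whose axes have the directions $\be_k\otimes(\delta_x-\delta_{x_0})$, for $x\neq x_0$. Take a segment in $\Omega_X$ parallel to an axis and divide it into $K$ equal parts. For large $K$, equation \eqref{eq:line} says that the $N$-th differences of $g$ on the division points vanish. So $g$ agrees on these points with a polynomial of degree less than $N$. By passing to common refinements we see that this polynomial does not depend on $K$, and hence agrees with $g$ on the whole rational segment.

Lagrange interpolation in one coordinate after another now shows that $g$ is a polynomial on every box contained in $\Omega_X$. The polynomials of two boxes with overlapping interiors coincide, and any two points of $\Omega_X$ are joined by a chain of such boxes.
\end{proof}

To bound the total degree we need to know that there are enough graphic families. We use two classical results.

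\begin{thmC}[{\cite[Section 2.3]{Wey03}}]\label{thm:cauchy}
Let $T$ be a finite-dimensional $\Q$-vector space. As a representation of $\GL_n(\Q)\times\GL(T)$, the space $\Sym^N(\Q^n\otimes T)$ is the direct sum of the irreducible representations $S_\lambda(\Q^n)\otimes S_\lambda(T)$, where $\lambda$ ranges over the partitions of $N$ with at most $\min(n,\dim T)$ rows and $S_\lambda$ has highest weight $\lambda$.
\end{thmC}

\begin{thmC}[\cite{EF65}]\label{thm:matroid}
Let $\rho_1,\ldots,\rho_r$ be the rank functions of matroids on a finite set $E$. If $|E'|\le\sum_s\rho_s(E')$ for all $E'\subseteq E$, then $E$ has a partition into sets $E_1,\ldots,E_r$ with $E_s$ independent in the $s$-th matroid.
\end{thmC}

\begin{lem}\label{lem:degree}
If $|X|\le m$, the polynomial $g$ of Lemma \ref{lem:poly} has degree less than $N$.
\end{lem}

\begin{proof}
For a graphic family $(d_e)$ and $v\in\Omega_X$, the alternating sum of $g$ over the cube with base $v$ and directions $td_e$ is a polynomial in $t$. It vanishes by Lemma \ref{lem:graphic}, and its coefficient of $t^N$ is $\pm\big(\prod_e\partial_{d_e}\big)g(v)$. So it is enough to prove that the span $M$ of the products $\prod_ed_e$ of graphic families is all of $\Sym^N(\Q^n\otimes T_X)$.

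The subspace $M$ is invariant under $\GL_n(\Q)\times\GL(T_X)$. By Theorem \ref{thm:cauchy}, it suffices to find in $M$, for each $\lambda$ listed there, a nonzero highest weight vector of weight $\lambda$ for $\GL_n(\Q)$. Let $k_1,\ldots,k_r$ be the lengths of the columns of $\lambda$. Then $\sum_sk_s=N$ and $k_s\le\min(n,\dim T_X)\le m$.

We claim that $E$ can be partitioned into forests $E_s$ with $|E_s|=k_s$. If $E'\subseteq E$ has rank $\rho$ in the graphic matroid, then $\rho\le m$ and
\[
|E'|\le\frac{\rho(\rho+1)}2\le\frac{\rho N}m=\sum_s\frac{k_s\rho}m\le\sum_s\min(k_s,\rho).
\]
The claim follows from Theorem \ref{thm:matroid}, applied to the truncations of the graphic matroid to the ranks $k_s$.

Write $z_e=z_j-z_i$ for $e=\{i<j\}$. On a single forest the vectors $z_e$ can be prescribed freely. Hence, for a generic choice of $z_0,\ldots,z_m$, each of the families $(z_e)_{e\in E_s}$ is linearly independent. Consider in the symmetric algebra the element
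\[
\prod_{s=1}^r\det\big(\be_k\otimes z_e\big)_{k\in[k_s],\,e\in E_s}.
\]
Expanding the determinants shows that it belongs to $M$. It is nonzero, because the entries of each matrix are linearly independent and the symmetric algebra is a domain. It is fixed by the upper unitriangular matrices in $\GL_n(\Q)$, and its weight is $\lambda$.
\end{proof}

\subsection{Cancellation}

So far we do not know that $W_X$ retains any information about $F^\circ X$. To apply Lemma \ref{lem:cone} we need elements that are large for the relation $\preceq$. The next lemma shows that the sum of an operation over a small grid is such an element.

\begin{lem}\label{lem:grid}
Let $w,w'\in\Omega_X$. For $j\in\{0,\ldots,K\}^n$ define $w[j]\in\Omega_X$ by $w[j]_k=w_k+\frac{j_k}K(w'_k-w_k)$. If $K$ is large enough, then for every $c\in F[n]$,
\[
c(w')\preceq\sum_{j\in\{0,\ldots,N-1\}^n}c(w[j]).
\]
\end{lem}

\begin{proof}
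The entries of all the $w[j]$ are at least the least entry of $w$ and $w'$. So for large $K\ge N$, equation \eqref{eq:line} holds with $t=1/K$, with any $w[j]$ as base, and with any of the directions $\be_k\otimes(w'_k-w_k)$.

Call the sum in the statement $c'$. We show that $c(w[j])\preceq c'$ by induction on $\sum_kj_k$. This is clear if all $j_k<N$. If $j_k\ge N$, use \eqref{eq:line} with base $w[j-N\be_k]$ and the $k$-th direction. Then $c(w[j])$ is a summand of one side, while the other side only involves points $w[j-s\be_k]$ with $1\le s\le N$. These satisfy the induction hypothesis, so $c(w[j])\preceq c'$. Finally, $w'=w[(K,\ldots,K)]$.
\end{proof}

We now construct grids that are visible to every coloring, but that collapse to a single point under a suitable substitution.

\begin{lem}\label{lem:lift}
For each $X$ there are $Y$ and $\pi\in(DX)^Y$ such that the map $\pi_*:a\mapsto a(\pi)$ has the following properties.
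\begin{enumerate}[\normalfont(1)]
\item $\pi_*$ maps $D^\circ Y$ onto $D^\circ X$.
\item For all $n$ and all $w,w'\in\Omega_Y$ there are $w^1,\ldots,w^L\in\Omega_Y$, with $L\ge1$ and $\pi_*w^s=\pi_*w$ for every $s$, such that
\[
f_*c(w')\preceq f_*\sum_{s=1}^Lc(w^s)
\]
for every $c\in F[n]$ and every coloring $f$ of $Y$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Y$ be the set of the distributions on $X$ whose values are multiples of $1/m$, and let $\pi_y=y$. Since $Y$ contains every $\delta_x$, the map $\pi_*$ sends $DY$ onto $DX$, and $D^\circ Y$ into $D^\circ X$. Let $o$ be uniform on $Y$. Any $p\in D^\circ X$ can be written as $\theta\pi_*o+(1-\theta)p'$ with a small $\theta>0$ and $p'\in DX$. This proves (1).

Regard $\pi_*$ as a linear map $\Q^Y\to\Q^X$, so that $\ker\pi_*\subseteq T_Y$. We claim that every coloring $f:Y\to S$ satisfies $f_*(\ker\pi_*)=T_S$. Otherwise there is a nonconstant $h:S\to\Q$ such that $h\circ f$ annihilates $\ker\pi_*$. Then there is $\xi\in\Q^X$ with $h(f(y))=\sum_x\xi(x)y(x)$ for all $y\in Y$. As $f$ is onto, $\xi$ is not constant; say $\xi(x)\ne\xi(x')$. Thus $h\circ f$ takes $m+1$ different values on the points $\frac im\delta_x+(1-\frac im)\delta_{x'}$, $0\le i\le m$. This contradicts $|S|\le m$.

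Up to renaming the colors, $Y$ has finitely many colorings. For each coloring $f$ and each $k\in[n]$, choose $z^f_k\in\ker\pi_*$ with $f_*z^f_k=f_*w'_k-f_*w_k$. Let $w^1,\ldots,w^L$ list the tuples
\[
\Big(w_k+\frac{j_k}K\,z^f_k\Big)_{k\in[n]}
\]
for all $f$ and all $j\in\{0,\ldots,N-1\}^n$. For large $K$ they lie in $\Omega_Y$, and $\pi_*$ sends each of them to $\pi_*w$. For a fixed $f$, the map $f_*$ sends the tuples indexed by $f$ to the grid of Lemma \ref{lem:grid} for $f_*w,f_*w'\in\Omega_S$. This gives (2).
\end{proof}

\begin{lem}\label{lem:cancel}
Let $a,b\in F[n]$, and suppose that $a+c=b+c$ for some $c\in C[n]$. Then $a(v)=b(v)$ for every $X$ and every $v\in\Omega_X$.
\end{lem}

\begin{proof}
If $c=0$ there is nothing to prove. Otherwise, by Lemma \ref{lem:cone}(1) we may rescale $c$ and assume $c\in F[n]$. We first show that for every $X$, $v\in\Omega_X$ and $p\in D^\circ X$,
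\begin{equation}\label{eq:plusp}
a(v)+p=b(v)+p.
\end{equation}
Take $Y$ and $\pi$ from Lemma \ref{lem:lift}, and choose $\tilde v\in\Omega_Y$ and $\tilde p\in D^\circ Y$ that $\pi_*$ sends to $v$ and $p$. Apply part (2) of that lemma with $w=(\tilde p,\ldots,\tilde p)$ and $w'=\tilde v$, and put $c'=\sum_sc(w^s)$. By substitution, $a(\tilde v)+c(\tilde v)=b(\tilde v)+c(\tilde v)$. For every coloring $f$ we have $f_*c(\tilde v)\preceq f_*c'$, so Lemma \ref{lem:cone}(1) gives $f_*(a(\tilde v)+c')=f_*(b(\tilde v)+c')$. Since $F$ is $m$-determined,
\[
a(\tilde v)+c'=b(\tilde v)+c'.
\]
Now apply $\pi_*$. As $\pi_*c'=L\,c(p,\ldots,p)=Lp$, we obtain $a(v)+Lp=b(v)+Lp$, and \eqref{eq:plusp} follows by rescaling.

Next we remove $p$. Apply Lemma \ref{lem:lift}(2) with the roles exchanged, that is, with $w=\tilde v$ and $w'=(\tilde p,\ldots,\tilde p)$. For the new family $w^1,\ldots,w^L$, put $a'=\sum_sa(w^s)$ and $b'=\sum_sb(w^s)$. Let $f:Y\to S$ be a coloring. Since $a(w')=b(w')=\tilde p$, we have $f_*\tilde p\preceq f_*a'$ and $f_*\tilde p\preceq f_*b'$. Summing the instances of \eqref{eq:plusp} over $S$ for the tuples $f_*w^s$ gives
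\[
f_*a'+Lf_*\tilde p=f_*b'+Lf_*\tilde p .
\]
By Lemma \ref{lem:cone}(2), $f_*a'=f_*b'$. This holds for every $f$, so $a'=b'$. Applying $\pi_*$ we get $L\,a(v)=L\,b(v)$, and hence $a(v)=b(v)$.
\end{proof}

We can now prove the main theorem.

\begin{thm}[Degree bound]\label{thm:main}
Let $F$ be an $m$-determined theory with a probabilistic choice. Then for every $X$:
\begin{enumerate}[\normalfont(1)]
\item The map $a\mapsto[a]$ is injective on $F^\circ X$. It thus identifies $F^\circ X$, with its mixtures, with a convex subset of the $\Q$-vector space $W_X$.
\item For every $u\in F[n]$, the operation $(D^\circ X)^n\to F^\circ X$, $v\mapsto u(v)$, is a polynomial of degree at most $m(m+1)/2-1$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $o$ be uniform on $X$, and for rational $t\in(0,1]$ let
\[
\sigma_t=\big((1-t)\delta_x+to\big)_{x\in X}\in(D^\circ X)^X .
\]
Substituting $\sigma_s$ and then $\sigma_r$ is the same as substituting $\sigma_t$, where $1-t=(1-s)(1-r)$. Any $p\in D^\circ X$ has the form $p'(\sigma_s)$ with $p'\in DX$, for all small enough $s$. So, given $a,b\in F^\circ X$, there are $s\in(0,1)$ and $a',b'\in FX$ with $a=a'(\sigma_s)$ and $b=b'(\sigma_s)$.

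Suppose that $[a]=[b]$, say $a+c=b+c$. Substituting $\sigma_r$ in this equation shows that
\[
[a'(\sigma_t)]=[b'(\sigma_t)]
\]
for all rational $t\in(s,1]$. By Lemma \ref{lem:poly} both sides are polynomials in $t\in(0,1]$, so they also agree at $t=s/2$. Hence Lemma \ref{lem:cancel} applies to the elements $a'(\sigma_{s/2})$ and $b'(\sigma_{s/2})$ of $FX$, and they become equal when we substitute any $\sigma_r$. Choosing $r$ with $(1-s/2)(1-r)=1-s$, we get $a=b$.

(2) Take any cube in $\Omega_X$, with arbitrary directions. A coloring $f:X\to S$ sends it to a cube in $\Omega_S$. By Lemma \ref{lem:degree} and part (1), $u$ is balanced on the latter. Since $F$ is $m$-determined, $u$ is balanced on the original cube. So all the $N$-th differences of the polynomial $v\mapsto[u(v)]$ vanish, and its degree is less than $N$.
\end{proof}

\begin{obs}
One cannot replace $F^\circ X$ by $FX$ in the theorem. The theory $D\times\mathcal P_+$ is $2$-determined and has the probabilistic choice $p\mapsto(p,\operatorname{supp}p)$, but its mixtures act as unions on the second component and are not cancellative.
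\end{obs}

\section{Optimality and nondeterminism}

In this section we show that the bound in Theorem \ref{thm:main} cannot be lowered and that the theorem has a partial converse. We then use it to show that nondeterminism is incompatible with probability, whatever the bound on the arity.

\subsection{Truncated polynomials}

\begin{defi}
For $r\ge1$, let $J_rX$ be the set of real polynomials $g$ of degree at most $r$ in the variables $(\xi_x)_{x\in X}$ such that $g(0)=0$ and $g(\xi+(t,\ldots,t))=g(\xi)+t$ for all $t$. Put $\delta_x=\xi_x$. Substitution is composition of polynomials, followed by deletion of the terms of degree greater than $r$.
\end{defi}

The second condition on $g$ says that the coefficients of its linear part add up to $1$ and that each higher homogeneous part is invariant under adding constants. So it survives truncation. Substitution is associative because there are no constant terms. Thus $J_r$ is a theory, and $p\mapsto\sum_xp(x)\xi_x$ is an injective probabilistic choice in it.

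\begin{thm}\label{thm:sharp}
Let $m\ge2$ and $r=m(m+1)/2-1$. Then $J_r$ is $m$-determined, and it has an operation of degree exactly $r$ on $(D^\circ\two)^2$.
\end{thm}

\begin{proof}
If two elements of $J_rX$ agree under all $m$-colorings, their difference $g$ vanishes on every vector with at most $m$ distinct coordinates. We show that $g=0$. This follows from the theorem of Kleitman and Lov\'asz \cite{Lov94}, but there is a short direct argument.

We may assume $|X|>m$. If $g\neq0$, take a monomial of top degree in $g$ and order the variables so that its exponents are $t_1\ge t_2\ge\cdots$. Since $\sum_it_i<m+(m-1)+\cdots+1$, there is $j\le m$ with $t_j\le m-j$. By Alon's Combinatorial Nullstellensatz \cite{Alo99}, $g$ does not vanish identically on any product of sets $S_i\subseteq\R$ with $|S_i|>t_i$. We can use one and the same set, of size $m-j+1$, for all $i\ge j$. Every point of the product then has at most $(j-1)+(m-j+1)=m$ distinct coordinates, a contradiction.

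For the last assertion take $u=\frac12(\xi_0+\xi_1)+(\xi_1-\xi_0)^r$. The part of $u(p,q)$ of degree $r$ in $\xi$ is $(q(1)-p(1))^r(\xi_1-\xi_0)^r$.
\end{proof}

\begin{obs}
Bounded degree on all of $(DX)^n$ implies bounded arity. Suppose that each $FX$ is a convex subset of a vector space, and that all operations are polynomials of degree at most $r\ge1$ on $(DX)^n$. For $u\in F[n]$ consider
\[
h(\varepsilon)=u\big((\delta_1+\varepsilon_k(\delta_k-\delta_1))_{k\in[n]}\big),\qquad\varepsilon\in\two^n .
\]
Since $h$ has degree at most $r$, the element $u=h(1,\ldots,1)$ is determined by the values $h(\varepsilon)$ with $|\varepsilon|\le r$. Each of these is $f_*u$ for a map $f$ with at most $r+1$ values. So $F$ is $(r+1)$-determined.
\end{obs}

\subsection{Nondeterminism and ignorance}

We only need a weak form of nondeterminism, which depends on the functor alone and not on the composition.

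\begin{defi}
A functor $F$ \emph{represents ignorance} if there are elements $\omega_X\in FX$ such that $f_*\omega_X=\omega_Y$ for every surjection $f:X\to Y$.
\end{defi}

In $\mathcal P_+$ we can take $\omega_X=X$. In $\Delta^*$, $\Delta_{Pl}$ and $\Delta_{Ps}$ we can take the vacuous measure, which gives the value $1$ to every nonempty event.

\begin{thm}\label{thm:ignorance}
If a theory is $m$-determined for some $m$ and represents ignorance, then every probabilistic choice in it is degenerate.
\end{thm}

\begin{proof}
Let $p,q\in D^\circ X$, $N=m(m+1)/2$ and $u=\omega_{[N+1]}$. Consider the cube with base $(p,\ldots,p)$ and directions $\be_k\otimes(q-p)$ for $k\in[N]$. At the base, $u$ takes the value $p$. At every other vertex some of the first $N$ arguments have been changed to $q$ and the last one is still $p$, so $u$ takes the value $b=\omega_\two(p,q)$. By Theorem \ref{thm:main}(2), the alternating sum of these values is zero in $W_X$. That sum is $[p]-[b]$, so $p=b$ by Theorem \ref{thm:main}(1). Since $\omega_\two$ is invariant under exchanging $0$ and $1$, the same argument gives $q=b$.
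\end{proof}

\begin{cor}\label{cor:nogo}
Let $T$ be a monad on sets that receives monad morphisms from the monad of finitely supported distributions and from the nonempty finite powerset monad. If $T$ has a separating set of predicate liftings of bounded finite arity, then any two distributions with the same support have the same image in $T$.
\end{cor}

\begin{proof}
Both morphisms land in the theory $F$ obtained from $T$ in Observation \ref{obs:monad}. So $F$ has a probabilistic choice and represents ignorance. By Observation \ref{obs:logic}, it is $2^k$-determined for some $k$. Theorem \ref{thm:ignorance} identifies all rational distributions with a given finite support, and every real distribution with that support is a mixture of these.
\end{proof}

\begin{exa}
Any three of the following four properties can hold together: composition, nondegenerate probabilities, ignorance, and separation with bounded arity. The theory $\Delta$ lacks only ignorance, and $\Delta_{Ps}$ lacks only probabilities. Convex sets of distributions lack only bounded arity. The functors $\Delta^*$ and $\Delta_{Pl}$ contain $\Delta$, represent ignorance and are $2$-determined. By Theorem \ref{thm:ignorance}, they have no composition that extends the law of total probability.
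\end{exa}

\section{The mean--variance representation of uncertainty}

For unary modalities, Theorem \ref{thm:main} leaves room for exactly one degree beyond the linear. In this section we describe a representation of uncertainty that uses this room. We then prove that it contains all the others, in a suitable sense, among those that give finitely many numbers to each event.

\subsection{Numerical theories}

For $p\in\Delta X$ and $\xi\in\R^X$, write $p\cdot\xi$ for the mean of $\xi$ under $p$ and $\Var_p(\xi)$ for its variance.

\begin{defi}\label{def:V}
Let $VX$ be the set of pairs $(p,Q)$, where $p\in\Delta X$ and $Q$ is a quadratic form on $\R^X$ with $|Q(\xi)|\le\Var_p(\xi)$ for all $\xi$. The result of substituting $(p_i,Q_i)_{i\in I}$ into $(p,Q)\in VI$ is the pair
\[
\Big(\sum_ip(i)p_i,\quad\xi\mapsto\sum_ip(i)Q_i(\xi)+Q\big((p_i\cdot\xi)_{i\in I}\big)\Big).
\]
We regard $\Delta$ as contained in $V$ through $p\mapsto(p,0)$.
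\end{defi}

\begin{obs}\label{obs:dominated}
Let $Q$ and $Q'$ be quadratic forms with $|Q|\le Q'$, and let $Q'(z)=0$. Then the polynomial $t\mapsto Q(\xi+tz)$ is bounded by $Q'(\xi)$, so it is constant. In particular, the forms in Definition \ref{def:V} are invariant under adding constants to $\xi$.
\end{obs}

\begin{lem}
$V$ is a $2$-determined theory.
\end{lem}

\begin{proof}
The law of total variance shows that substitution preserves the bound on $Q$. By Observation \ref{obs:dominated}, the injective map $(p,Q)\mapsto p\cdot\xi+Q(\xi)$ takes values in $J_2$, and it preserves substitution. So $V$ is isomorphic to a subtheory of $J_2$, which is $2$-determined by Theorem \ref{thm:sharp}.
\end{proof}

\begin{exa}
An element of $VX$ gives to an event $U$ the two numbers $p(U)$ and $Q(1_U)$, and
\[
V\two\cong\{(s,q)\in\R^2\mid |q|\le s(1-s)\}.
\]
We may read $(p,0)$ as a choice with known odds, and $(p,\Var_p)$ as a choice about which $p$ is only a guess. A fair coin is then $(\frac12,0)$, while a coin that is either two-headed or two-tailed, with no reason to favor either case, is $(\frac12,\frac14)$. In a process built from stages of these two kinds, $Q(\xi)$ is the part of the variance of $\xi$ that comes from stages of the second kind. Up to its coefficient, this is the kind of ambiguity term found in robust mean--variance analysis \cite{MMR13}.
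\end{exa}

\begin{defi}\label{def:numerical}
A \emph{numerical theory of dimension $d$} is a $2$-determined theory $F$, together with a morphism $\Delta\to F$ and an identification of $F\two$ with a bounded convex set $A\subseteq\R^d$ with nonempty interior, such that:
\begin{enumerate}[\normalfont(1)]
\item each $p\in\Delta[n]$ acts on $A$ by $p(a)=\sum_ip(i)a_i$;
\item each $u\in F[n]$ acts on $A$ by a continuous map $A^n\to A$.
\end{enumerate}
\end{defi}

In a numerical theory, $u\in FX$ is determined by the set function $U\mapsto(1_U)_*u$, which has $d$ bounded real components. Condition (1) says that a mixture of beliefs is computed event by event, as one does for upper and lower probabilities. We impose no monotonicity or coherence condition on these set functions.

\subsection{Classification of numerical theories}

We fix a numerical theory $F$ of dimension $d\ge1$. Put $W=\R^d$, and translate $A$ so that $\delta_0=0$. Each $a\in A=F\two$ is also a binary operation $a(b_0,b_1)$, and $a(0,\delta_1)=a$.

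\begin{lem}\label{lem:quadratic}
Each $u\in F[n]$ acts on $A$ by
\[
u(a)=\sum_iL_{u,i}\,a_i+R_u(a),
\]
where the $L_{u,i}:W\to W$ are linear and $R_u:W^n\to W$ is homogeneous of degree two.
\end{lem}

\begin{proof}
Given two points of $A^n$, let $\tau\in A^X$ list their $2n$ components. The segment between the two points is the image of a segment in $(\Delta X)^n$ under the affine map $v\mapsto v(\tau)$. Substitution of $\tau$ induces a $\Q$-linear map $W_X\to W$. So by Theorem \ref{thm:main}, with $m=2$, the map $v\mapsto u(v)(\tau)=u(v(\tau))$ is a polynomial of degree at most two on $(D^\circ X)^n$. By continuity the same holds on $(\Delta X)^n$.

Thus $u$ has degree at most two on every segment in $A^n$. As in Lemma \ref{lem:poly}, it is a polynomial on the interior of $A^n$, and by continuity on all of $A^n$. Its degree is at most two because this is so on every line, and $u(0,\ldots,0)=0$.
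\end{proof}

From now on we regard the operations as polynomial maps $W^n\to W$. They satisfy the same identities as on $A$, and they preserve its closure $\bar A$. Let $Z\subseteq W$ be the linear span of the values of all the maps $R_u$.

\begin{lem}\label{lem:Z}
We have $Z\ne W$. Moreover, $L_{u,i}Z\subseteq Z$, and for all $a\in W^n$ and $z\in Z^n$,
\begin{equation}\label{eq:shift}
u(a+z)=u(a)+\sum_iL_{u,i}\,z_i .
\end{equation}
\end{lem}

\begin{proof}
Let $B_u$ be the symmetric bilinear map with $B_u(a,a)=R_u(a)$, and let $\iota:W\to W^n$ be the inclusion of the $i$-th factor. For any operation $w$, the map
\[
(a,b)\mapsto u\big(a_1,\ldots,\tfrac12a_i+\tfrac12w(b),\ldots,a_n\big)
\]
is again an operation of $F$, so its degree is at most two. Its part of degree one in $a$ and two in $b$ is $B_u(a',\iota R_w(b))$, where $a'=(a_1,\ldots,\frac12a_i,\ldots,a_n)$. This part must vanish. As $i$ and $w$ are arbitrary, $B_u(W^n,Z^n)=0$, which gives \eqref{eq:shift}.

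The part of degree zero in $a$ and two in $b$ takes values in $Z$. It is the sum of $\frac12L_{u,i}R_w(b)$ and a value of $R_u$, so $L_{u,i}Z\subseteq Z$. Finally, if $Z=W$ then every $B_u$ vanishes, so $Z=0$, against $d\ge1$.
\end{proof}

We first describe the operations on $W/Z$, where they are linear. Let $k=\dim W/Z\ge1$.

\begin{lem}\label{lem:means}
There is a basis $\chi_1,\ldots,\chi_k$ of the linear functionals on $W$ that vanish on $Z$, with $\chi_j(\delta_1)=1$, and there are morphisms $F\to\Delta$, $u\mapsto p^j_u$, which fix $\Delta$, such that
\begin{equation}\label{eq:means}
\chi_j(u(a))=\sum_ip^j_u(i)\,\chi_j(a_i).
\end{equation}
In particular $\chi_j(a)=p^j_a(1)$ for $a\in A$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the image of $\bar A$ in $W/Z$. It is compact and convex, with nonempty interior. The maps $\bar L_{u,i}$ induced on $W/Z$ add up to the identity, because $u$ is idempotent. Applying $u$ to $(y,\ldots,y',\ldots,y)$, we see that
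\[
y+\bar L_{u,i}(y'-y)\in\Gamma\qquad\text{for all }y,y'\in\Gamma .
\]
So if a functional $\chi$ attains its maximum on $\Gamma$ at $y$, then so does $\chi\circ\bar L_{u,i}$. If moreover $\chi\ne0$ and $\Gamma$ has only one supporting hyperplane at $y$, it follows that $\chi\circ\bar L_{u,i}$ is a nonnegative multiple of $\chi$, for all $u$ and $i$.

The set $\Gamma$ is the intersection of its supporting half-spaces at such points \cite[Theorem 18.8]{Roc70}. As $\Gamma$ is bounded, the corresponding functionals span the dual of $W/Z$. We choose a basis among them and obtain \eqref{eq:means}, with $p^j_u\in\Delta[n]$. For $a\in A$ this gives $\chi_j(a)=p^j_a(1)\chi_j(\delta_1)$. Hence $\chi_j(\delta_1)\ne0$, and we can normalize it to $1$. Equation \eqref{eq:means} determines $p^j_u$, so $u\mapsto p^j_u$ is a morphism. It fixes $\Delta$ by Definition \ref{def:numerical}(1).
\end{proof}

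The same probabilities govern the action on $Z$.

\begin{lem}\label{lem:idempotents}
There are linear maps $P_1,\ldots,P_k:Z\to Z$ with $P_j^2=P_j$, $P_jP_l=0$ for $j\ne l$, and $\sum_jP_j=\id$, such that the restriction of $L_{u,i}$ to $Z$ is $\sum_jp^j_u(i)P_j$.
\end{lem}

\begin{proof}
For $a\in A$, let $\rho(a)$ be the restriction to $Z$ of $L_{a,1}$. Thus $a(b_0,b_1+z)=a(b_0,b_1)+\rho(a)z$ for $z\in Z$. We have $\rho(0)=0$ and $\rho(\delta_1)=\id$. By \eqref{eq:shift} and associativity,
\begin{equation}\label{eq:rho}
\rho(u(a))=\sum_iL_{u,i}\,\rho(a_i)\qquad\text{for }a\in A^n .
\end{equation}
Taking $u$ in $\Delta$ shows that $\rho$ is affine, so it extends to a linear map on $W$. The right side of \eqref{eq:rho} is then linear in $a$, so $\rho\circ R_u=0$. Hence $\rho$ vanishes on $Z$, and $\rho(a)=\sum_j\chi_j(a)P_j$ for some linear maps $P_j$. Their sum is $\rho(\delta_1)=\id$.

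For $a,b\in A$, equations \eqref{eq:rho} and \eqref{eq:means} give $\rho(a(0,b))=\rho(a)\rho(b)$ and $\chi_j(a(0,b))=\chi_j(a)\chi_j(b)$. Therefore
\[
\sum_j\chi_j(a)\chi_j(b)P_j=\sum_{j,l}\chi_j(a)\chi_l(b)P_jP_l .
\]
Comparing coefficients gives the relations among the $P_j$. For the last assertion, apply \eqref{eq:rho} and \eqref{eq:means} to the tuple with $\delta_1$ in position $i$ and $0$ elsewhere.
\end{proof}

It remains to identify the quadratic terms. Here the boundedness of $A$ produces the variance.

\begin{lem}\label{lem:variance}
Let $j\in[k]$, and let $\ell_0$ be a linear functional on $Z$ with $\ell_0\circ P_j=\ell_0$. There are a linear extension $\ell$ of $\ell_0$ to $W$, a constant $\kappa>0$, and for each $u\in F[n]$ a quadratic form $Q_u$ with $(p^j_u,Q_u)\in V[n]$, such that
\begin{equation}\label{eq:variance}
\ell(u(a))=\sum_ip^j_u(i)\,\ell(a_i)+\kappa\,Q_u\big(\chi_j(a_1),\ldots,\chi_j(a_n)\big).
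\end{equation}
\end{lem}

\begin{proof}
Identify $W/Z$ with $\R^k$ through $\chi=(\chi_1,\ldots,\chi_k)$. Let $\Gamma=\chi(\bar A)$, and write $\bar u$ for the operation induced by $u$ on $\R^k$. Start with any linear extension $\ell$ of $\ell_0$. By \eqref{eq:shift} and Lemma \ref{lem:idempotents}, the difference $\ell(u(a))-\sum_ip^j_u(i)\ell(a_i)$ does not change when we add an element of $Z^n$ to $a$. So it is a polynomial $G_u(y_1,\ldots,y_n)$ of degree at most two in the points $y_i=\chi(a_i)$.

For $y\in\Gamma$, let $\Phi^+(y)$ and $\Phi^-(y)$ be the maximum and the minimum of $\ell$ on $\{a\in\bar A\mid\chi(a)=y\}$. Then $\Phi^+$ is concave and $\Phi^-$ is convex. Applying $u$ to points at which these extremes are attained, and using that $u$ preserves $\bar A$, we obtain for $\vec y=(y_1,\ldots,y_n)\in\Gamma^n$
\begin{equation}\label{eq:gap}
\Phi^-(\bar u(\vec y))-\sum_ip^j_u(i)\Phi^-(y_i)\;\le\;G_u(\vec y)\;\le\;\Phi^+(\bar u(\vec y))-\sum_ip^j_u(i)\Phi^+(y_i).
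\end{equation}

We claim that $\ell$ can be chosen so that, on the interior of $\Gamma$, the functions $\Phi^\pm$ depend only on the $j$-th coordinate. By \eqref{eq:gap}, the concave function $H=\Phi^+-\Phi^-$ satisfies $H(\bar u(\vec y))\ge\sum_ip^j_u(i)H(y_i)$. Let $l\ne j$. Since $A$ spans $W$, there is $u\in A$ with $\chi_l(u)\ne\chi_j(u)$. We apply this binary operation to an interior point $y$ and to $y+t\be_l$, where $\be_l$ is the $l$-th basis vector of $\R^k$. This gives
\[
H(y+\chi_l(u)\,t\be_l)-H(y)\ge\chi_j(u)\big(H(y+t\be_l)-H(y)\big)
\]
for small $t$ of either sign. Hence $\partial_lH(y)=0$ wherever $H$ is differentiable. As $H$ is locally Lipschitz on the interior of $\Gamma$, we have $\partial_lH=0$ there in the sense of distributions.

After convolution with a smooth nonnegative kernel of small support, $\Phi^+$ and $-\Phi^-$ have negative semidefinite Hessians whose sum has $(l,l)$ entry zero. So each Hessian has $(l,l)$ entry zero, and therefore its whole $l$-th row is zero. Passing to the limit, $\partial_l\Phi^+$ is a constant $c_l$ on the interior of $\Gamma$, and $\partial_l\Phi^-=\partial_l\Phi^+-\partial_lH=c_l$. Replacing $\ell$ by $\ell-\sum_{l\ne j}c_l\chi_l$, which still extends $\ell_0$, proves the claim.

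With this choice of $\ell$, the functions $\Phi^+$ and $\Phi^-$ are given on the interior of $\Gamma$ by a concave and a convex function of one real variable. Such functions have second order Taylor expansions almost everywhere. Fix an interior point $y^*$ of $\Gamma$ at whose $j$-th coordinate both expansions exist. Let $\kappa>0$ be such that $2\kappa$ bounds the absolute values of the two second derivatives there. Neither $y^*$ nor $\kappa$ depends on $u$.

Let $h_1,\ldots,h_n\in\R^k$, and let $\xi\in\R^n$ be the vector of their $j$-th coordinates. Put $y_i=y^*+th_i$ in \eqref{eq:gap}. The $j$-th coordinate of $\bar u(\vec y)$ is the $p^j_u$-mean of the $j$-th coordinates of the $y_i$. So the terms of order zero and one cancel in both bounds, and
\[
|G_u(y^*+th_1,\ldots,y^*+th_n)|\le\kappa\,t^2\Var_{p^j_u}(\xi)+o(t^2)\qquad\text{as }t\to0 .
\]
Since $G_u$ has degree at most two, $G_u(y^*+h_1,\ldots,y^*+h_n)$ is a quadratic form in $h$ whose absolute value is at most $\kappa\Var_{p^j_u}(\xi)$. By Observation \ref{obs:dominated} it depends only on $\xi$, and it does not change when a constant is added to $\xi$. Calling it $\kappa Q_u(\xi)$, we get \eqref{eq:variance}.
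\end{proof}

\begin{thm}[Classification]\label{thm:class}
Let $F$ be a numerical theory of dimension $d\ge1$. Then for some $k$ with $1\le k\le d$ there is an injective morphism
\[
F\to\Delta^k\times V^{d-k}\subseteq V^d
\]
that restricts to the diagonal on $\Delta$. Conversely, every subtheory of a finite power of $V$ that contains the diagonal copy of $\Delta$ is a numerical theory.
\end{thm}

\begin{proof}
Lemma \ref{lem:means} gives $k$ morphisms $F\to\Delta$. By Lemma \ref{lem:idempotents}, the dual of $Z$ has a basis of $d-k$ functionals $\ell_0$, each satisfying $\ell_0\circ P_j=\ell_0$ for some $j$. For each of them take $\ell$, $\kappa$ and $Q_u$ from Lemma \ref{lem:variance}. Since $\chi_j(A)=[0,1]$, equation \eqref{eq:variance} determines $Q_u$. In particular $Q_u=0$ for $u$ in $\Delta$. Applying \eqref{eq:variance} twice, together with \eqref{eq:means}, we get
\[
Q_{u(w)}(\xi)=\sum_ip^j_u(i)\,Q_{w_i}(\xi)+Q_u\big((p^j_{w_i}\cdot\xi)_i\big).
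\]
So $u\mapsto(p^j_u,Q_u)$ is a morphism $F\to V$.

We now have $d$ morphisms. The images of an element $a\in A$ determine the numbers
\[
\chi_j(a)=p^j_a(1)\qquad\text{and}\qquad\ell(a)=p^j_a(1)\,\ell(\delta_1)+\kappa\,Q_a(0,1).
\]
The functionals $\chi_j$ and $\ell$ together form a basis of the dual of $W$, so the morphisms are jointly injective on $F\two$. Since $F$ is $2$-determined, they are jointly injective on every $FX$.

For the converse, a subtheory $F$ of a finite power of $V$ is $2$-determined because $V$ is. The set $F\two$ is bounded. It is convex because $F$ contains the diagonal copy of $\Delta$, which acts by convex combinations. So it has nonempty interior in its affine hull. The operations are polynomial on it, and hence continuous.
\end{proof}

\begin{cor}
The only numerical theory of dimension one is $\Delta$. Every numerical theory of dimension two is isomorphic to a subtheory of $\Delta\times\Delta$ or of $V$.
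\end{cor}

\begin{proof}
If $d=1$, the morphism of Theorem \ref{thm:class} maps $F$ injectively into $\Delta$ and fixes $\Delta$, so it is an isomorphism. Let $d=2$. If $k=2$, then $F$ embeds in $\Delta\times\Delta$. If $k=1$, the embedding is $u\mapsto(p^1_u,(p^1_u,Q_u))$, and its first component is redundant.
\end{proof}

\end{document}
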